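# Robust Permutation Tests with Many Instruments: Sharp Growth Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many instruments the robust permutation Anderson–Rubin (AR), Lagrange multiplier (LM) and conditional likelihood ratio (CLR) tests can accommodate. Let the data have $4+\delta$ moments in every direction, and put $\bar\delta=\min(\delta,2)$. The permutation AR tests are uniformly asymptotically similar with $o(n^{\bar\delta/(1+\bar\delta)})$ instruments, and the permutation LM and CLR tests with $o(n^{\bar\delta/(2+\bar\delta)})$ instruments. Identification strength and the number of permutations are unrestricted, and the errors need only be uncorrelated with the instruments. Both rates are sharp for every $\delta>0$: beyond them the size tends to one. For the LM test we add a nondegeneracy condition, and show that it cannot be dropped even with a fixed number of instruments.

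## 1 Introduction

A permutation test in an instrumental variables (IV) regression can be exact when the instruments are randomly assigned, and valid in large samples when they are merely uncorrelated with the error. Tuvaandorj (2025) constructs two permutation AR tests ($\mathrm{PAR}_1$, $\mathrm{PAR}_2$), a permutation LM test (PLM) and a permutation CLR test (PCLR). His main result, Theorem 2.2, states that all four are uniformly asymptotically similar under $4+\delta$ moments when the number of instruments $k$ is fixed. His Proposition 2.4 lets $k$ grow for the PAR tests only. It requires $k^3/n\to0$, no controls besides an intercept, and conditions on the projection matrix of the instruments, and it is not uniform. The PLM and PCLR tests with growing $k$ are left open.

This paper finds the range of $k$ over which the main theorem holds, without modifying the tests. There are three contributions.

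First, we prove uniform asymptotic similarity of all four tests with a growing number of instruments. With six moments the range is $k=o(n^{2/3})$ for the PAR tests and $k=o(n^{1/2})$ for the PLM and PCLR tests. We give the range for every moment order above four. Controls are allowed, and the number of permutations need not diverge.

Second, we show that each range is sharp. Beyond it the test can reject a true null with probability tending to one, even when the error has conditional mean zero.

Third, we correct the fixed-$k$ statement for the PLM test. Under the assumptions printed in Tuvaandorj (2025), its limiting null rejection probability can be arbitrarily close to one. We supply a condition that restores similarity.

**Discussion of the related literature.** The PAR tests build on DiCiccio and Romano (2017), and the CLR statistic is that of Andrews and Guggenberger (2019). For tests with conventional critical values, Andrews and Stock (2007) assume $k^3/n\to0$ under homoskedasticity, and Newey and Windmeijer (2009) assume the same rate under heteroskedasticity.

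Larger $k$ has been reached with extra structure or other statistics. Boot and Ligtenberg (2025) allow $k$ proportional to $n$ under sign symmetry of the moment conditions, following Efron (1969). Mikusheva and Sun (2022) and Lim, Wang and Zhang (2026) use jackknife and bootstrap AR statistics with a different weighting matrix and errors of conditional mean zero. The latter paper permits $k>n$. These tests are not permutation tests.

Without controls, the AR statistic is a monotone function of Hotelling's $T^2$. For related chi-square approximations in growing dimension see Donald, Imbens and Newey (2003), Hjort, McKeague and Van Keilegom (2009) and Chen, Peng and Qin (2009). Recent work on $T^2$ includes Li, Pan and Zhou (2026) and Liu et al. (2026). One ingredient of our proof, Lemma A.4, is a result of this type. The remaining work concerns the permutation distributions, the controls, and the estimated Jacobian under arbitrary identification strength.

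The exponent $2/3$ also appears for likelihood ratios in Portnoy (1988). The bias behind our thresholds is related to the third-moment bias in Newey and Smith (2004). Degenerate Jacobians are a known difficulty for LM tests (Andrews and Guggenberger, 2017). Borrowed proof techniques are credited where they are used.

**Organization of the paper.** Section 2 defines the tests and states the results, and Section 3 concludes. The proofs are in the Supplemental Appendix.

## 2 Robust permutation tests

### 2.1 Model setup

Consider testing $H_0:\theta=\theta_0$ for the scalar $\theta$ in
$$y=Y\theta+X\gamma+u,\qquad Y=W\Gamma+X\Psi+V .$$
The instrument matrix $W$ is $n\times k$. The control matrix $X$ is $n\times p$, and its first column is the vector of ones $\iota$. Write $P_A$ for the projection on the columns of $A$, and $M_A=I-P_A$. Let $Z=M_XW$, $\tilde u=M_X(y-Y\theta_0)$, $\tilde Y=M_XY$, $\hat u=M_Z\tilde u$, $\hat V=M_Z\tilde Y$ and $\hat\Gamma=(Z'Z)^{-1}Z'Y$. Define
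$$\hat m=\frac{Z'\tilde u}{n},\qquad \hat\Sigma=\frac1n\sum_iZ_iZ_i'\tilde u_i^2,\qquad \hat J=\frac{Z'Y}{n}-\Big(\frac1n\sum_iZ_iZ_i'\tilde Y_i\tilde u_i\Big)\hat\Sigma^{-1}\hat m,$$
$$\hat\Phi=\frac1{nk}\sum_i(Z_i'\hat\Sigma^{-1}Z_i)\,(\hat u_i,-\hat V_i)'(\hat u_i,-\hat V_i),\qquad \hat\Omega=B_0'\hat\Phi B_0,\qquad B_0=\begin{pmatrix}1&0\\-\theta_0&-1\end{pmatrix}.$$
Fix $\epsilon_0\in(0,1]$. Obtain $\hat\Omega^{\epsilon_0}$ by raising each eigenvalue of $\hat\Omega$ to at least $\epsilon_0\lambda_{\max}(\hat\Omega)$, and let $\hat\kappa=(\theta_0,1)(\hat\Omega^{\epsilon_0})^{-1}(\theta_0,1)'$. With $\hat{\mathcal S}=\hat\Sigma^{-1/2}\sqrt n\,\hat m$ and $\hat{\mathcal T}=\hat\kappa^{1/2}\hat\Sigma^{-1/2}\sqrt n\,\hat J$, the statistics are
$$\mathrm{AR}=|\hat{\mathcal S}|^2,\qquad \mathrm{LM}=\frac{(\hat{\mathcal S}'\hat{\mathcal T})^2}{|\hat{\mathcal T}|^2},\qquad \mathrm{CLR}(\hat{\mathcal S},\hat{\mathcal T})=|\hat{\mathcal S}|^2-\lambda_{\min}\big[(\hat{\mathcal S},\hat{\mathcal T})'(\hat{\mathcal S},\hat{\mathcal T})\big].$$
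A statistic is set to zero when it is undefined.

For a permutation $\pi$, compute $\hat m^\pi$, $\hat\Sigma^\pi$ and $\hat{\mathcal S}^\pi$ with $\tilde u_{\pi(i)}$ in place of $\tilde u_i$. The permutation statistics are as follows.

- $\mathrm{PAR}_1$ is AR with the rows of $W$ permuted.
- $\mathrm{PAR}_2=|\hat{\mathcal S}^\pi|^2$.
- PLM is LM computed from $\hat m^\pi$, $\hat\Sigma^\pi$ and
$$\hat J^\pi=\frac1nZ'(Z\hat\Gamma+\hat V_\pi)-\Big(\frac1n\sum_iZ_iZ_i'\hat V_{\pi(i)}\tilde u_{\pi(i)}\Big)(\hat\Sigma^\pi)^{-1}\hat m^\pi .$$
- $\mathrm{PCLR}=\mathrm{CLR}(\hat{\mathcal S}^\pi,\hat{\mathcal T})$.

### 2.2 Main results

Let $R$ be a sample statistic and $\mathrm{PR}=R^\pi$ its permutation version. Draw $\pi_2,\dots,\pi_N$ independently and uniformly, and form the list $R,R^{\pi_2},\dots,R^{\pi_N}$. Let $R_*$ be its $(N-\lfloor N\alpha\rfloor)$-th smallest entry. Let $N^+$ and $N^0$ count the entries above and equal to $R_*$. The test $\phi_n^{\mathrm{PR}}$ equals $1$, $(N\alpha-N^+)/N^0$ or $0$ according as $R$ is above, equal to or below $R_*$.

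Put $Z_i^*=W_i-\mathrm E[W_iX_i'](\mathrm E[X_iX_i'])^{-1}X_i$ and $\Sigma=\mathrm E[Z_i^*Z_i^{*\prime}u_i^2]$.

**Assumption 1.** For constants $\delta,\delta_1>0$ and $M_0<\infty$:

(a) the vectors $(W_i',X_i',u_i,V_i)'$ are i.i.d. with law $P$;

(b) $\mathrm E[u_i(W_i',X_i')]=0$;

(c) $\mathrm E|(W_i',X_i',u_i)a|^{4+\delta}\le M_0$ for every unit vector $a$;

(d) $\mathrm E[(W_i',X_i')'(W_i',X_i')]\succeq\delta_1I$, $\Sigma\succeq\delta_1I$ and $\mathrm Eu_i^2\ge\delta_1$;

(e) $\mathrm E[V_i(W_i',X_i')]=0$;

(f) $\mathrm E|V_i|^{4+\delta}\le M_0$;

(g) $\mathrm E(V_i-bu_i)^2\ge\delta_1$ for every scalar $b$;

(h) $\mathrm E|Z_i^*V_i-BZ_i^*u_i|^2\ge\delta_1k$ for every $k\times k$ matrix $B$.

For fixed $k$, parts (a)–(g) are equivalent to Assumption 2 of Tuvaandorj (2025), up to the values of the constants. Part (h) is added for the PLM test. It holds, for example, if the conditional covariance matrix of $(u_i,V_i)$ given $(W_i,X_i)$ is bounded below.

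Fix $p_0\geq1$. Let $\mathcal P^{\mathrm{PR}}(K)$ consist of all null models with $1\le k\le K$, $p\le p_0$ and arbitrary $\Gamma$ that satisfy (a)–(d) for the PAR tests, (a)–(f) for PCLR, and (a)–(h) for PLM. With $\bar\delta=\min(\delta,2)$, define
$$\beta^{\mathrm{PAR}_1}=\beta^{\mathrm{PAR}_2}=\frac{\bar\delta}{1+\bar\delta},\qquad \beta^{\mathrm{PLM}}=\beta^{\mathrm{PCLR}}=\frac{\bar\delta}{2+\bar\delta}.$$

**Theorem 2.1 (Sharp range of asymptotic similarity).** *Let $\alpha\in(0,1)$, $\mathrm{PR}\in\{\mathrm{PAR}_1,\mathrm{PAR}_2,\mathrm{PLM},\mathrm{PCLR}\}$ and $\beta=\beta^{\mathrm{PR}}$. Let $N=N_n$ be any sequence of positive integers.*

*(a) If $K_n/n^\beta\to0$, then*
$$\sup_{P\in\mathcal P^{\mathrm{PR}}(K_n)}\big|\mathrm E_P[\phi_n^{\mathrm{PR}}]-\alpha\big|\to0 .$$

*(b) Let $\delta_1\le1$, let $M_0$ exceed a constant depending only on $\delta$, and let $N\alpha\ge1$. If $K_n/n^\beta\to\infty$, then*
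$$\sup_{P\in\mathcal P^{\mathrm{PR}}(K_n)}\mathrm E_P[\phi_n^{\mathrm{PR}}]\to1 .$$
*This remains true when the supremum is restricted to models with $X=\iota$, $\mathrm E[u_i\mid W_i]=0$ and strong identification. If $\delta\ge2$, the models can also be taken homoskedastic with bounded variables.*

A constant $K_n$ gives Theorem 2.2 of Tuvaandorj (2025) for the PAR and PCLR tests, and its corrected form for the PLM test. Some values of the threshold $n^\beta$ are:

| Moments $4+\delta$ | $\mathrm{PAR}_1$, $\mathrm{PAR}_2$ | PLM, PCLR |
|---|---|---|
| $4.5$ | $n^{1/3}$ | $n^{1/5}$ |
| $5$ | $n^{1/2}$ | $n^{1/3}$ |
| $6$ or more | $n^{2/3}$ | $n^{1/2}$ |

The exponents have a simple source. The matrix $\hat\Sigma^{-1}$ downweights observations with a long moment vector $Z_i\tilde u_i$. Under skewness this shifts $\hat{\mathcal S}$ by a vector whose length $b$ can be of order $\sqrt k\,(k/n)^{\bar\delta/4}$, and permuting need not reproduce the shift. The AR statistic fluctuates on the scale $\sqrt k$, so it tolerates $b^2=o(\sqrt k)$. The LM and CLR statistics can concentrate on a single direction, so they need $b=o(1)$. The proof also shows that the AR, LM and CLR tests with their usual asymptotic critical values have the same thresholds.

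Assumption 1(c) bounds moments in all directions, whereas Proposition 2.4 of Tuvaandorj (2025) bounds coordinatewise moments, including $\mathrm E[W_{ij}^4u_i^4]$. Neither condition implies the other when $k$ grows. Ours excludes a growing set of mutually exclusive group dummies.

### 2.3 The PLM test with a degenerate Jacobian

**Proposition 2.2 (Role of Assumption 1(h)).** *Let $N\to\infty$. For all $\alpha,a\in(0,1)$ there are a fixed $k$ and a fixed null distribution with bounded support that satisfy Assumption 1(a)–(g) for suitable constants and have $\liminf_n\mathrm E_P[\phi_n^{\mathrm{PLM}}]>a$.*

Part (g) prevents $V_i$ from being proportional to $u_i$. It still allows $Z_i^*V_i$ to be a linear function of $Z_i^*u_i$. The leading term of $\hat J$ can then vanish, and the next term depends on $\hat m$.

## 3 Conclusion

The four permutation tests remain uniformly asymptotically similar with a polynomially growing number of instruments, and Theorem 2.1 gives the exact exponents. The PAR tests tolerate more instruments than the PLM and PCLR tests at every moment order. Moments beyond the sixth do not enlarge either range. We have not treated the boundary $K_n\asymp n^\beta$ or a growing number of controls.

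---

# Supplemental Appendix

## A Auxiliary results

We work along an arbitrary sequence of null models with $k\le n^{3/4}$. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_t$ for the Euclidean, operator, Frobenius and $L^t$ norms. Constants $C$ do not depend on $n$ or $k$, and "w.p.a.1" means with probability approaching one. Put
$$q=2+\bar\delta/2,\qquad\rho=k/n,\qquad\eta=\rho^{(q-2)/2},\qquad\epsilon=\eta+\sqrt{\eta/k},\qquad\vartheta=1+k\eta^2 .$$
Then $\sqrt\rho\le\eta$ and $n^{2/q-1}=\eta^{4/q-1}(\eta/k)^{1-2/q}\le\epsilon$.

The rate in Theorem 2.1(a) is $k\eta^4\to0$ for the PAR tests. It is $k\eta^2\to0$ for the other two, which implies $k\eta^4\to0$ and $\sqrt k\,\epsilon\to0$. Direct calculation gives
$$\frac{\bar\delta}{1+\bar\delta}\le\min\Big\{\frac23,\frac{2+\bar\delta}{4+\bar\delta},\frac{8(1+\bar\delta)}{5(4+\bar\delta)}\Big\},\qquad\frac{\bar\delta}{2+\bar\delta}\le\min\Big\{\frac12,\frac{1+\bar\delta}{4+\bar\delta}\Big\},$$
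with strict inequalities if $\delta<2$. Hence
$$k\eta^4\to0\ \Longrightarrow\ k^3/n^2\to0,\quad kn^{1/q-1}\to0,\quad k^{5/2}n^{6/q-4}\to0,\tag{A.1}$$
$$k\eta^2\to0\ \Longrightarrow\ k^2/n\to0,\quad kn^{3/(2q)-1}\to0,\quad k^{3}n^{6/q-4}\to0.\tag{A.2}$$

For independent centered vectors $x_i$ we use the dimension-free von Bahr–Esseen and Marcinkiewicz–Zygmund inequalities
$$\mathrm E\Big|\sum x_i\Big|^t\le C\sum \mathrm E|x_i|^t\quad(1\le t\le2),\qquad\Big\|\sum x_i\Big\|_t^2\le C\sum\|x_i\|_t^2\quad(2\le t\le4).\tag{A.3}$$
For $t\le1$ the first holds without centering.

Call i.i.d. vectors $\xi_i\in\mathbb R^d$, $d\le Ck$, *regular* if $\|a'\xi_i\|_q\le Cn^{-1/2}|a|$ for all $a$. Then $\|\xi_i\|_q\le C\sqrt\rho$. Hölder's inequality gives
$$n\mathrm E[\xi_i\xi_i'\min(1,|\xi_i|^2)]\preceq C\eta I,\qquad n|\mathrm E[\xi_i\psi]|\le C\sqrt k\,\eta\ \text{ if }|\psi|\le C\min(1,|\xi_i|^2).\tag{A.4}$$

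### A.1 Self-normalized sums

**Lemma A.1.** *Let $\xi_i$ be regular and $\check\xi_i=\xi_i/\max(1,|\xi_i|)$.*

*(i) If a subvector $g_i$ has $n\mathrm Eg_ig_i'=I$, then $\sum_{i\le n-2}g_ig_i'1(|\xi_i|\le1)\succeq I/2$ outside an event whose probability is smaller than any power of $1/n$.*

*(ii) $\|\sum\check\xi_i\check\xi_i'\|=O_p(\vartheta)$. If regularity holds with $4$ in place of $q$, the bound is $O_p(1+k\rho^2)$.*

*Proof.* (i) For large $C_1$, discarding the terms with $|\xi_i|^2>C_1\rho$ leaves a sum with mean $\succeq0.9I$, by Hölder's inequality. We use the matrix Chernoff bound (Tropp, 2012). Suppose a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$ has mean $\succeq\mu I$. Then its smallest eigenvalue is below $(1-t)\mu$ with probability at most $d\,e^{-t^2\mu/(2R)}$. Here $R\le C_1n^{-1/4}$.

(ii) Let $D_i=\check\xi_i\check\xi_i'-\mathrm E\check\xi_i\check\xi_i'$ and $\Delta=\sum D_i$. By (A.4),
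$$\mathrm E\Big\|\sum_{i\ne j}D_iD_j\Big\|_F^2\le2\operatorname{tr}[(n\mathrm ED_1^2)^2]\le Ck\eta^2 .$$
Since $|\check\xi_i|\le1$, we also have $\sum D_i^2\preceq2\Delta+CI$. Hence $\|\Delta\|^2\le2\|\Delta\|+O_p(\vartheta)$. With four moments, $\rho$ replaces $\eta$. ∎

For the rest of this subsection, $\xi_i$ is regular and centered, and its first $k$ coordinates $g_i$ satisfy $n\mathrm Eg_ig_i'=I$. Let $\boldsymbol\Xi$ and $\mathbf G$ have rows $\xi_i'$ and $g_i'$. Put
$$\Omega=n\mathrm E\xi_i\xi_i',\quad A=\mathbf G'\mathbf G,\quad s=\sum g_i,\quad\lambda=A^{-1}s,\quad\mathbf c=\mathbf G\lambda,\quad T=s'\lambda .$$
Let $O=\{i:|\xi_i|>1\}$, and let a bar denote multiplication by $1(i\notin O)$. Define
$$\zeta_i=\bar\xi_i-\mathrm E\bar\xi_i,\quad\varsigma=\sum\zeta_i,\quad D_i=\bar\xi_i\bar\xi_i'-\mathrm E\bar\xi_i\bar\xi_i',\quad\Delta=\sum D_i .$$
By (A.4), $n\mathrm E[\xi_i\xi_i'1(i\in O)]$, $n\mathrm E[|\bar\xi_i|^2\bar\xi_i\bar\xi_i']$ and $n\mathrm ED_i^2$ are all $\preceq C\eta I$. Their traces are therefore at most $Ck\eta$.

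A vector is *basic* if it has the form $t=v+k^{-1/2}L\varsigma$, with $v$ and $L$ nonrandom and of bounded norm. A vector $w\in\mathbb R^k$ is *negligible* if $w'A^{-1}w=O_p(\eta)$ and $t'w=O_p(\epsilon)$ for every basic $t$. Any vector of length $O_p(\eta)$ is negligible.

**Lemma A.2.** *Let $t,t_1,t_2$ be basic.*

*(i) $t_1'\boldsymbol\Xi'\boldsymbol\Xi t_2=t_1'\Omega t_2+O_p(\epsilon)$, and $\mathbf G'\boldsymbol\Xi t-(\Omega t)_{1:k}$ is negligible.*

*(ii) $k^{-1/2}L(\sum\xi_i-\varsigma)$ is negligible and has length $O_p(\sqrt\eta)$.*

*(iii) If $w_1,w_2$ are negligible, then $(t_1+w_1)'A^{-1}(t_2+w_2)=t_1't_2+O_p(\epsilon)$. This also holds with $\sum\xi_i$ in place of $\varsigma$ in $t_1$ and $t_2$.*

*Proof.* (i) We have $\mathrm E|\Delta v|^2\le C\eta$, and $v_1'\Delta v_2=O_p(n^{2/q-1})$ by (A.3). Write $\Delta L\varsigma=\sum_{i\ne j}D_iL\zeta_j+\sum_iD_iL\zeta_i$. Its mean $b_L=n\mathrm ED_1L\zeta_1$ has length at most $C\sqrt k\,\eta$ by (A.4). Terms of the first sum are orthogonal unless they involve the same pair of indices, and $|\zeta_i|\le2$. Hence
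$$\mathrm E|\Delta L\varsigma-b_L|^2\le Cn\mathrm E\|D_1\|_F^2\le Ck\eta,\qquad\mathrm E(v'\Delta L\varsigma-v'b_L)^2\le Cn\mathrm E|D_1v|^2\le C\eta.\tag{A.5}$$

Next split $\varsigma'L_1'\Delta L_2\varsigma=\sum_{i,j,l}\zeta_j'L_1'D_iL_2\zeta_l$ according to which indices coincide.

- The terms with distinct indices give second moment at most $Cn\mathrm E\|D_1\|_F^2$.
- For $j=l\ne i$, center $\zeta_j\zeta_j'$. The centered part obeys the same bound. The rest is $\sum_i\operatorname{tr}(D_iM)$ with $\|M\|\le C$, of variance at most $Ck\eta$.
- For $i=j\ne l$, center $D_iL_1\zeta_i$. The centered part obeys the same bound. The rest is $(1-1/n)b_{L_1}'L_2\varsigma$, of variance at most $Ck\eta^2$. The case $i=l\neq j$ is symmetric.
- The terms with $i=j=l$ have total expected absolute value at most $Cn\mathrm E|\bar\xi_1|^4\le Ck\eta$.

Thus $|\Delta t|^2=O_p(\eta)$ and $t_1'\Delta t_2=O_p(\epsilon)$. Given $\xi_i$, the variable $\xi_i'L\varsigma$ has second moment at most $C|\xi_i|^2$, so
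$$\sum_{i\in O}(\xi_i't)^2=O_p(\eta).\tag{A.6}$$
Now $\boldsymbol\Xi'\boldsymbol\Xi-\Omega=\Delta+\sum_{O}\xi_i\xi_i'+M$ with $\|M\|\le C\eta$. The vector $w=\sum_Og_i(\xi_i't)$ satisfies $w'A^{-1}w\le\sum_O(\xi_i't)^2$. Both claims follow from (A.6), Lemma A.1(i) and the Cauchy–Schwarz inequality.

(ii) The vectors $\xi_i-\zeta_i$ are centered, with total covariance $\preceq C\eta I$. This bounds the length and the inner product with $v$. In $\varsigma'L\sum(\xi_i-\zeta_i)$, the off-diagonal part has second moment at most $Ck\eta$. The diagonal part has expected absolute value at most $Cn\mathrm E[|\xi_1|1(1\in O)]\le Ck\eta$.

(iii) By (i), $t_l+w_l=At_l+w_l^\circ$ with $w_l^\circ$ negligible. The form equals $t_1'At_2+t_1'w_2^\circ+t_2'w_1^\circ+w_1^{\circ\prime}A^{-1}w_2^\circ$. The last claim follows from (ii). ∎

The next lemma handles the estimated Jacobian. Its difficulty is that the observations in $O$ can make $\|\boldsymbol\Xi\|$ diverge.

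**Lemma A.3.** *Let $\xi_i=(g_i',r_i')'$ with $r_i\in\mathbb R^k$, and let $\mathbf R$ have rows $r_i'$.*

*(i) If $\mathrm Er_ig_i'=0$, then $\mathbf R'\mathbf c/(\vartheta\sqrt k)$ is negligible.*

*(ii) If $k\eta^2\to0$, then $\sum r_i'A^{-1}r_i=n\mathrm E|r_1|^2+o_p(\sqrt k)$.*

*Proof.* (i) For basic $t$, Lemma A.2 gives $t'\mathbf R'\mathbf c=(\mathbf G'\mathbf Rt)'A^{-1}s=O_p(\sqrt k\,\epsilon)$. It remains to show $|\mathbf R'\mathbf c|^2=O_p(\vartheta^2k\eta)$.

Let $s_0=\varsigma_{1:k}$ and $\bar A=\sum\bar g_i\bar g_i'$. The vector $(s-As_0)/\sqrt k$ is negligible. With (A.6), this shows that $|\mathbf G(\lambda-s_0)|^2$, $|\lambda-s_0|^2$ and $\sum_Oc_i^2$ are $O_p(k\eta)$. For $i\in O$, multiply $A\lambda=s$ by $g_i'$ to get
$$(1+|g_i|^2)|c_i|\le|g_i|^2+|g_i'(s-g_i)|+|g_i'(\bar A-I)s_0|+O_p(\sqrt{k\eta})\Big[|(\bar A-I)g_i|+\Big(\sum_{j\in O\setminus\{i\}}(g_i'g_j)^2\Big)^{1/2}\Big].$$
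The $O_p$ factor is common to all $i$.

Condition on $\xi_i$ with $i\in O$. Then $\bar\xi_i=0$, and the other observations keep their law. By (A.4), and by (A.5) for the other $n-1$ observations, the four random terms on the right have second moments at most $C|g_i|^2$ times $1$, $\vartheta$, $\eta$ and $\eta$, respectively. Divide by $1+|g_i|^2$, square, multiply by $|\xi_i|^2$ and sum. This gives
$$\sum_O|\xi_i|^2c_i^2=O_p\big(\vartheta\,n\mathrm E[|\xi_1|^21(1\in O)]\big)=O_p(\vartheta k\eta).$$

Finally,
$$\mathbf R'\mathbf c=\sum\bar r_i\bar g_i's_0+\sum\bar r_ig_i'(\lambda-s_0)+\sum_Or_ic_i .$$
The first term has squared length $O_p(k\eta)$ by (A.5). Lemma A.1(ii) gives $|\sum r_ix_i|^2\le O_p(\vartheta)\sum\max(1,|\xi_i|^2)x_i^2$ simultaneously for all scalars $x_i$. This bounds the other two terms.

(ii) Put $\bar H=\sum\bar r_i\bar r_i'$, $H=n\mathrm Er_1r_1'$ and $E=\bar A-I$. By Lemma A.1, $\|\bar H\|$ and $\|\bar A^{-1}\|$ are $O_p(1)$. The quantities $\sum_O|\xi_i|^2$, $\operatorname{tr}(\bar A^{-1}-A^{-1})$, $\|E\|_F^2$ and $\|\bar H-H\|_F^2$ are $O_p(k\eta)$. Since $\bar A^{-1}=I-E+E\bar A^{-1}E$,
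$$\sum r_i'A^{-1}r_i=\operatorname{tr}\bar H-\operatorname{tr}(EH)+O_p(k\eta).$$
The two traces have means $\operatorname{tr}H+O(k\eta)$ and $O(k\eta)$, and variances $O(k\eta)$. ∎

**Lemma A.4.** *If $k\eta^4\to0$, the characteristic functions of $(T-k)/\sqrt k$ and $(\chi_k^2-k)/\sqrt k$ differ by $o(1)$, locally uniformly.*

*Proof.* We derive a differential equation for the characteristic function, as in Tikhomirov (1980). Let $F=e^{\mathrm it(T-k)/\sqrt k}$ with $t$ bounded. Subscripts $1$ and $12$ on $A,s,T,F$ indicate omitted observations. Interpret $T$ as $\iota'P_{\mathbf G}\iota\le n$.

Expectations below are restricted to $\{A_1\succeq I/2\}$ or $\{A_{12}\succeq I/2\}$, which do not involve the omitted observations. All integrands have polynomially bounded second moments. By Lemma A.1(i), imposing or changing these restrictions costs $o(1)$.

Let $a=g_1'A_1^{-1}g_1$, $b=g_1'A_1^{-1}s_1$ and $\ell=|b|+\sqrt a$. By (A.3), $\mathrm E\ell^q\le C\rho^{q/2}=Ck\eta/n$. The Sherman–Morrison formula gives
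$$c_1=\frac{a+b}{1+a},\qquad g_1'A^{-1}g_1=\frac a{1+a},\qquad T-T_1=\frac{2b+a-b^2}{1+a}.$$
So $|T-T_1-2b|\le\ell^2$. Considering $\ell\le1$ and $\ell>1$ separately, we obtain
$$|F-F_1|\le Ck^{-1/4}\ell,\qquad\Big|F-F_1-\frac{2\mathrm itb}{\sqrt k}F_1\Big|\le Ck^{-1/4}\ell^{q-1},\qquad\Big|c_1^2F-\frac{b^2F_1}{1+a}\Big|\le C\ell^q .$$
Now use $T=\sum c_i=\sum c_i^2$, $k=\sum g_i'A^{-1}g_i$ and exchangeability:
$$\mathrm E[(T-k)F]=n\mathrm E\frac{bF}{1+a}+o(1)=n\mathrm E\frac{bF_1}{1+a}+\frac{2\mathrm it}{\sqrt k}\mathrm E[TF]+O(k^{3/4}\eta)+o(1).\tag{A.7}$$

To bound the first term on the right, put $\psi(x)=x/(1+x)$ and $a_{ij}=g_i'A_{12}^{-1}g_j$. Since $g_1$ is centered, this term equals
$$-n\mathrm E[b\,\psi(a)F_1]=-n(n-1)\mathrm E\Big[\frac{a_{12}}{1+a_{22}}\,\psi\Big(a_{11}-\frac{a_{12}^2}{1+a_{22}}\Big)F_1\Big].$$
Replacing the argument of $\psi$ by $a_{11}$ costs at most $n^2\mathrm E|a_{12}|^q\le Cn^{2-q}k^{q/2}\le Ck\eta^2$. Integrating over $g_1$ then leaves $-n(n-1)\mathrm E[\nu'g_2F_1/(1+a_{22})]$. Here $\nu=A_{12}^{-1}\mathrm E[g_1\psi(a_{11})\mid A_{12}]$, and $|\nu|\le C\sqrt k\,\eta/n$ by (A.4).

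Replacing $F_1$ by $F_{12}$ costs at most $Cn^2\cdot(\sqrt k\,\eta/n)\,n^{-1/2}\cdot k^{-1/4}\sqrt\rho=Ck^{3/4}\eta$. Integrating over $g_2$ and using (A.4) once more leaves $O(k\eta^2)$.

All these errors are $o(\sqrt k)$. Thus (A.7) says that $\varphi(t)=\mathrm EF$ satisfies
$$(1-2\mathrm it/\sqrt k)\,\varphi'(t)=-2t\,\varphi(t)+o(1).$$
The chi-square characteristic function solves this equation without the error term. Gronwall's inequality completes the proof. ∎

**Lemma A.5.** *Let $\mathbf G$ be any random matrix with $A=\mathbf G'\mathbf G\succeq I/C$ w.p.a.1, and let $\lambda=A^{-1}s$. Let $A_\circ$ be the Gram matrix of $\mathbf G-\mathbf Y\Lambda'$, where $\|\mathbf Y\|=O_p(1)$ and $\|\Lambda\|=O_p(\sqrt\rho)$. With $\nu_1=|\Lambda'\lambda|$ and $\nu_2=|\mathbf Y'\mathbf G\lambda|$,*
$$s'A_\circ^{-1}s-s'\lambda=O_p(\nu_1^2+\nu_1\nu_2+\rho\nu_2^2),\qquad|A_\circ^{-1}s-\lambda|=O_p(\nu_1+\sqrt\rho\,\nu_2).$$

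*Proof.* Put $E=A_\circ-A$. Then $A_\circ\succeq A/2$ w.p.a.1, $\lambda'E\lambda=O_p(\nu_1\nu_2+\nu_1^2)$ and $|A^{-1/2}E\lambda|=O_p(\nu_1+\sqrt\rho\,\nu_2)$. Use $A_\circ^{-1}s=\lambda-A_\circ^{-1}E\lambda$ and $s'A_\circ^{-1}s=s'\lambda-\lambda'E\lambda+\lambda'EA_\circ^{-1}E\lambda$. ∎

### A.2 Permutation sums and Gaussian approximation

**Lemma A.6.** *Let $m\le3$. For $l\le m$ let $\sum_{t=1}^nf_l(t)=0$ and $n^{-1}\sum_tf_l(t)^2=\sigma_l^2$. For uniform $\pi$ and vectors $a_I$ indexed by $m$-tuples $I=(i_1,\dots,i_m)$ of distinct indices,*
$$\mathrm E\Big|\sum_Ia_I\prod_lf_l(\pi(i_l))\Big|^2\le C\prod_l\sigma_l^2\sum_I|a_I|^2 .$$

*Proof.* Take $\sigma_l=1$, and let $K_{IJ}$ be the expectation of the product belonging to $I$ times the product belonging to $J$. Suppose $|I\cup J|=m+j$. By inclusion–exclusion, $n(n-1)\cdots(n-m-j+1)K_{IJ}$ is a signed sum of boundedly many terms. Each term is a product, over the blocks of a partition of the $2m$ factors, of sums $\sum_t\prod_{l\in\text{block}}f_l(t)$.

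Such a sum vanishes for a block of size one, and is at most $n^{b/2}$ in absolute value for a block of size $b\ge2$. So $|K_{IJ}|\le Cn^{-j}$. Each $I$ has $O(n^j)$ such partners $J$, so $K$ has bounded absolute row sums. ∎

**Lemma A.7.** *Let $Q(x)=x'Mx+v'x$ on $\mathbb R^d$, with $d\le2k$, $M$ symmetric, $\|M\|\le Ck^{-1/2}$ and $|v|\le C$. Let $\mathcal Z$ be a centered Gaussian vector. Then $\mathrm Ee^{\mathrm iQ(\xi)}-\mathrm Ee^{\mathrm iQ(\mathcal Z)}\to0$ in each of the following cases.*

*(i) $\xi=\sum\xi_i$ with $\xi_i$ regular and centered, $k\eta^2\to0$, and $\operatorname{Var}\mathcal Z=\operatorname{Var}\xi$.*

*(ii) $\xi=\sum\varepsilon_{\pi(i)}\otimes z_i$ and $\operatorname{Var}\mathcal Z=I$. Here $z_i\in\mathbb R^k$ are nonrandom, with $\sum z_i=0$, $\sum z_iz_i'=I$ and $h_1=\max|z_i|^2\to0$. The $\varepsilon_j$ are nonrandom scalars or pairs with empirical mean zero, identity covariance and bounded fourth moment.*

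*Proof.* We first use Lindeberg replacement, as in Mossel, O'Donnell and Oleszkiewicz (2010) and Xu, Zhang and Wu (2014). Let $\xi_i$ be independent and centered, with $\|a'\xi_i\|_t\le C|H_ia|$, $\sum H_i'H_i=I$ and $2<t\le4$. Suppose
$$\max\|H_i\|\to0,\qquad\sum(\|H_i\|_F^2/\sqrt k)^{t/2}\to0 .$$
Gaussian vectors with the same covariances also satisfy these conditions.

By (A.3), $\sum\xi_i'M\xi_i$ equals its mean plus $o_p(1)$. The rest of $Q(\sum\xi_i)$ is affine in each $\xi_i$. Replace the $\xi_i$ by Gaussian vectors one at a time, and put $t'=\min(t,3)$. By Taylor's formula and (A.3), the total error is at most
$$C\sum\big(\|H_i\|_F/\sqrt k+|H_iv|\big)^{t'}\le C\max\|H_i\|^{t'-2}\to0 .$$
For (i), take $t=q$ and $H_i=n^{-1/2}I$. The second condition holds because $n^{1-q/2}k^{q/4}\le\sqrt k\,\eta$.

For (ii), we use a coupling in the manner of Hájek (1961). Draw $\varepsilon_i^*$ independently from the empirical law of the $\varepsilon_j$. The preceding argument applies to $\sum\varepsilon_i^*\otimes z_i$ with $t=4$ and $H_i=I\otimes z_i'$, since $\sum|z_i|^4\le kh_1$. As $\sum z_i=0$, this sum is unchanged if $\varepsilon_i^*$ is replaced by its sample-centered version $\varepsilon_i^\circ$.

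There is a matching $\sigma$ with $n^{-1}\sum|\varepsilon_{\sigma(j)}-\varepsilon_j^\circ|^2=o_p(1)$. To see this, partition a large ball into finitely many small cells, match within cells, and control the unmatched points by the fourth moments. Let $\tau$ be an independent uniform permutation. Then $\pi=\sigma\circ\tau$ is uniform, and the $\varepsilon^*_{\tau(i)}$ are still i.i.d.

Compare $Q(\sum\varepsilon_{\pi(i)}\otimes z_i)$ with $Q(\sum\varepsilon^\circ_{\tau(i)}\otimes z_i)$ by applying Lemma A.6 to $\tau$. The linear and off-diagonal parts have coefficients with bounded sum of squares, so they differ by $o_p(1)$. Both diagonal parts equal $\operatorname{tr}M+O_p(\sqrt{h_1}+\sqrt\rho)$. ∎

The variables $Q(\mathcal Z)-\mathrm EQ(\mathcal Z)$ have bounded variance. By the Cramér–Wold device, finitely many such centered quadratics therefore have the same subsequential limit laws under $\xi$ and under $\mathcal Z$.

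The last lemma is a variant of Hoeffding's (1952) criterion.

**Lemma A.8.** *Suppose that for every $m$ the vector $(R,R^{\pi_2},\dots,R^{\pi_m})$ converges in law to an exchangeable vector without ties, after a strictly increasing, possibly data-dependent, function is applied to all entries. Then $\mathrm E\phi_n\to\alpha$ for every sequence $N$.*

*Proof.* By passing to subsequences, assume $N$ is constant or diverges. If it is constant, the rank of $R$ is asymptotically uniform, and the test averages to $\alpha$ over the ranks.

If $N\to\infty$, consider $P(R^\pi>R\mid\text{data})$ and $P(R^\pi\ge R\mid\text{data})$. Their $(m-1)$-th moments tend to $1/m$, so both are asymptotically uniform on $[0,1]$. The conditional law of large numbers gives the result. ∎

## B The sample statistics

We have $Z_i=Z_i^*-\hat\Pi X_i$ with $\|\hat\Pi\|_F=O_p(\sqrt\rho)$. Lemma A.1(i) applied to $(W_i',X_i')'$ gives $Z'Z/n\succeq I/C$ w.p.a.1. Let $e_i$ be a scalar that is uncorrelated with $X_i$ and has bounded $2q$-th moment. Then $(M_Xe)_i=e_i-X_i'\hat\gamma_e$ with $|\hat\gamma_e|=O_p(n^{-1/2})$. Hence
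$$\frac1n\sum|Z_i(M_Xe)_i-Z_i^*e_i|^2=O_p(\rho),\qquad\frac1n|Z'e-Z^{*\prime}e|^2=O_p(\rho).\tag{B.1}$$

Set $g_i=\Sigma^{-1/2}Z_i^*u_i/\sqrt n$, which is regular. Tildes denote the quantities of Section A.1 computed from $\tilde g_i=\Sigma^{-1/2}Z_i\tilde u_i/\sqrt n$, so that $\mathrm{AR}=\tilde s'\tilde\lambda$. By (B.1), $\tilde A=A^{1/2}(I+O_p(\eta))A^{1/2}$ and $|\tilde s-s|=O_p(\eta)$. Consequently Lemma A.2(iii) also holds with $\tilde A$, and $|\tilde{\mathbf c}-\mathbf c|=O_p(\sqrt k\,\eta)$.

**Lemma B.1.** *If $k\eta^4\to0$, then $\mathrm{AR}=T+o_p(\sqrt k)$.*

*Proof.* Write $\tilde{\mathbf G}=\mathbf G-\mathbf Y\Lambda'-\mathbf E$. Here $\Lambda=\Sigma^{-1/2}\hat\Pi$, and $\mathbf Y$ and $\mathbf E$ have rows $u_iX_i'/\sqrt n$ and $(X_i'\hat\gamma_u)Z_i'\Sigma^{-1/2}/\sqrt n$. By (A.3) in the Frobenius norm, $\|n^{-1}\sum Z_iZ_i'|X_i|^2\|=O_p(\omega)$ with $\omega=1+kn^{2/q-1}$. So $\|\mathbf E\|^2=O_p(\omega/n)$. Lemma A.5 now gives, for all $k\le n^{3/4}$,
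$$\mathrm{AR}-T=O_p\big(\nu_1^2+\nu_1\nu_2+\rho\nu_2^2+\sqrt{k\rho\omega}\big),\qquad|\tilde\lambda-\lambda|=O_p\big(\nu_1+\sqrt\rho\,\nu_2+\sqrt{\rho\omega}\big).\tag{B.2}$$
Clearly $\nu_1=O_p(k/\sqrt n)$. Lemma A.2 with $\xi_i=(g_i',u_iX_i'/\sqrt n)'$ gives $\nu_2=O_p(1+\sqrt k\,\eta)$. Also $\rho\omega=\rho+(kn^{1/q-1})^2$. Apply (A.1). ∎

For the Jacobian, put $Y_i^*=Z_i^{*\prime}\Gamma+V_i$, $\bar\gamma=1+|\Gamma|$ and $\mu=\Sigma^{-1/2}\mathrm E[Z_i^*Y_i^*]$, so that $|\mu|\asymp|\Gamma|$. Define $r_i$ by the population regression
$$\Sigma^{-1/2}Z_i^*Y_i^*/\sqrt n=\mu/\sqrt n+Bg_i+\bar\gamma r_i,\qquad\mathrm Er_i=0,\quad\mathrm Er_ig_i'=0 .$$
Since $\|B\|\le C\bar\gamma$, the vector $(g_i',r_i')'$ is regular. Let
$$r=\sum r_i,\qquad j=\Sigma^{-1/2}\sqrt n\,\hat J,\qquad j_0=\sqrt n\,\mu+\bar\gamma r,\qquad\mathcal L^2=n|\mu|^2+k .$$
Note that $\bar\gamma\sqrt k\le C\mathcal L$.

**Lemma B.2.** *There is a negligible $w$ such that*
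$$j=\sqrt n\,\mu(1-\mathrm{AR}/n)+\bar\gamma(r+\vartheta\sqrt k\,w).\tag{B.3}$$
*If $k\eta^2\to0$, then*
$$\mathrm{AR}=|s|^2+o_p(\sqrt k),\qquad j'\tilde A^{-1}\tilde s=j_0's+o_p(\mathcal L),\qquad j'\tilde A^{-1}j=|j_0|^2+o_p(\mathcal L^2/\sqrt k).$$

*Proof.* Define $\tilde r_i$ by $\Sigma^{-1/2}Z_i\tilde Y_i/\sqrt n=\mu/\sqrt n+B\tilde g_i+\bar\gamma\tilde r_i$. The vector $j$ is the sum of these terms weighted by $1-\tilde c_i$. Since $\sum\tilde c_i=\mathrm{AR}$ and $\sum\tilde g_i(1-\tilde c_i)=0$,
$$j=\sqrt n\,\mu(1-\mathrm{AR}/n)+\bar\gamma(\tilde r-\tilde{\mathbf R}'\tilde{\mathbf c}).$$
By (B.1), $|\tilde r-r|$ and $\|\tilde{\mathbf R}-\mathbf R\|$ are $O_p(\eta)$. In view of Lemma A.3(i), only $\mathbf R'(\tilde{\mathbf c}-\mathbf c)$ remains.

Its inner product with a basic $t$ is $O_p(\sqrt k\,\eta)$, because $|\mathbf Rt|=O_p(1)$. Its squared length is $O_p(\vartheta k\eta)$, because $\|\mathbf R\|^2=O_p(\vartheta+k\eta)$ by Lemma A.1(ii). This proves (B.3).

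If $k\eta^2\to0$, then $(j-j_0)/\mathcal L$ is negligible, and Lemma A.2(iii) gives the rest. ∎

**Lemma B.3.** *If $k\eta^2\to0$, then $\hat\kappa=\kappa+o_p(k^{-1/2})$ for a nonrandom $\kappa\in[1/C,C]$.*

*Proof.* Let $e_i$ be a fixed linear combination of $u_i$ and $V_i$, and let $\hat e=M_Xe-P_Ze$. We first show
$$\frac1n\sum|Z_i|^2(P_Ze)_i^2=o_p(1).\tag{B.4}$$
Put $w_i=(n\mathrm EZ_i^*Z_i^{*\prime})^{-1/2}Z_i^*$, $E=\sum w_iw_i'-I$ and $x=\sum w_ie_i$. Then $\|E\|_F^2$ and $\sum|w_i|^4$ are $O_p(k^2/n)$. By (A.3) with $t=q/3$ and (A.2),
$$\sum|w_i|^4e_i^2=O_p(\rho^2n^{3/q})=o_p(1).$$

The off-diagonal part of the double sum $Ex$ has second moment $O(k^2/n)$. The diagonal part is $\sum w_i|w_i|^2e_i-x/n$, which is $o_p(1)$ by the last display. So $|Ex|=o_p(1)$. Partialling out $X$ perturbs $x$, and the matrix with rows $w_i'$, by $O_p(\sqrt\rho)$. Since $k\rho\to0$, it follows that $\sum((P_Ze)_i-w_i'x)^2=o_p(1)$. Finally,
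$$\sum|w_i|^2(w_i'x)^2\le2\sum|w_i|^2\big(w_i'(x-w_ie_i)\big)^2+2\sum|w_i|^6e_i^2=o_p(1),$$
because the first sum on the right has mean $O(k^2/n)$. This proves (B.4).

By (B.1) and (B.4), the matrices with rows $Z_i'\hat e_i/\sqrt n$ and $Z_i^{*\prime}e_i/\sqrt n$ differ by $o_p(1)$ in Frobenius norm. Apply Lemma A.3(ii) to $\Sigma^{-1/2}Z_i^*e_i/\sqrt n$ and polarize. This gives $\hat\Phi=\Phi+o_p(k^{-1/2})$, where $\Phi$ is nonrandom, bounded and positive semidefinite, with $\Phi_{11}=1$. The eigenvalue adjustment is Lipschitz, and it keeps the eigenvalues bounded away from zero. ∎

## C The permutation statistics

Let $z_i=(Z'Z)^{-1/2}Z_i$, so that $\sum z_i=0$ and $\sum z_iz_i'=I$. Let $e$ be $\tilde u$ scaled to unit mean square. In this section
$$s=\sum z_ie_{\pi(i)},\qquad A=\sum z_iz_i'e_{\pi(i)}^2=I+\Delta,$$
so that $\mathrm{PAR}_2=s'A^{-1}s$. Put $m_l=n^{-1}\sum e_i^l$. We have $n^{-1}\sum|e_i|^{2q}=O_p(1)$ and $\sum|z_i|^{2q}=O_p(n\rho^q)$. Therefore
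$$h_1=\max|z_i|^2=O_p(kn^{1/q-1}),\quad h_2=\sum|z_i|^4=O_p(k^2/n),\quad h_3=m_6\sum|z_i|^6=O_p(k^3n^{6/q-4}).\tag{C.1}$$
Under the conclusions of (A.1), $\max|Z_i^*|^2/n=o_p(1)$, and Lemma A.1(ii) gives $\|Z'Z/n\|=O_p(1)$.

**Lemma C.1.** *Suppose $\|Z'Z/n\|=O_p(1)$, and let $v$ be a unit vector that depends only on the data. Then $\|A^{-1}\|=O_p(1)$, $v'Av=1+O_p(\sqrt{h_1})$ and*
$$\mathrm{PAR}_2=|s|^2+O_p\big(h_2+h_3+\sqrt{h_2+h_3}\big),$$
$$|v'A^{-1}s-v's|^2+|v'\hat{\mathcal S}^\pi-v's|^2=O_p\big(h_1(1+h_2+h_3)+m_3^2h_2+h_3\big).$$

*Proof.* W.p.a.1, $\pi$ has at least $n/4$ indices $i$ for which the sets $\{i,\pi(i)\}$ are disjoint pairs. Given $\pi$, the corresponding vectors $Z_i^*u_{\pi(i)}$ are i.i.d., so Lemma A.1(i) applies to them. Partialling out $X$ is an $O_p(\sqrt\rho)$ perturbation, as in (B.1). Hence $\|A^{-1}\|=O_p(1)$.

Condition on the data with $m_4\le C$. Put $\varphi=e^2-1$, and let $\|L\|\le1$. Then
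$$\Delta Ls=\sum_{i\ne j}z_i(z_i'Lz_j)\varphi_{\pi(i)}e_{\pi(j)}+\sum_iz_i(z_i'Lz_i)(\varphi e)_{\pi(i)} .$$
The second sum has a mean of length at most $|m_3|\sqrt{h_2}$. Lemma A.6 gives
$$\begin{gathered}\mathrm E\|\Delta\|_F^2\le Ch_2,\qquad\mathrm E|\Delta v|^2\le Ch_1,\qquad\mathrm E|\Delta Ls|^2\le C(h_2+h_3),\\ \mathrm E(v'\Delta Ls)^2\le C(h_1+m_3^2h_2+h_3).\end{gathered}\tag{C.2}$$

With $P_{ij}=z_i'z_j$, split $s'\Delta s=\sum_{i,j,l}P_{ij}P_{il}\varphi_{\pi(i)}e_{\pi(j)}e_{\pi(l)}$ as before and apply Lemma A.6.

- Distinct indices give second moment at most $Ch_2$.
- For $j=l\ne i$, write $e^2=1+\varphi$. Since $\sum_jP_{ij}^2=P_{ii}$, both parts have second moment at most $Ch_2$.
- For $i=j\ne l$ and its mirror image, center $\varphi e$. The centered part has second moment at most $Ch_3$. The rest is linear with coefficients $m_3\sum_{i\ne l}P_{ii}P_{il}$, whose sum of squares is at most $Ch_2$.
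- The terms with $i=j=l$ have total expected absolute value at most $Ch_2$.

The identity $A^{-1}=I-\Delta+\Delta A^{-1}\Delta$ now gives the claims about $\mathrm{PAR}_2$ and $v'A^{-1}s$.

For $\hat{\mathcal S}^\pi$, let $\hat Q=Z'Z/n$ and $c_0^{-1}=\int_0^\infty(1+t^2)^{-1}dt$. The integral formula for the inverse square root gives
$$\hat{\mathcal S}^\pi=(\hat Q^{1/2}A\hat Q^{1/2})^{-1/2}\hat Q^{1/2}s=c_0\int_0^\infty\hat Q^{-1/2}(A+t^2\hat Q^{-1})^{-1}s\,dt .$$
With $L_t=(I+t^2\hat Q^{-1})^{-1}$,
$$(A+t^2\hat Q^{-1})^{-1}=L_t-L_t\Delta L_t+L_t\Delta(A+t^2\hat Q^{-1})^{-1}\Delta L_t .$$
The first term contributes $s$. Since $\|L_t\|\le O_p(1)/(1+t^2)$, we may integrate (C.2) to bound the other two. ∎

**Lemma C.2.** *Let $\mathcal Z\sim N(0,I_k)$. Along any subsequence on which $k$ is constant or diverges, the following hold conditionally on the data, in probability.*

*(i) Under the conclusions of (A.1), $(\mathrm{PAR}_l-k)/\sqrt k$ has the limit law of $(|\mathcal Z|^2-k)/\sqrt k$ for $l=1,2$.*

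*(ii) If $k\eta^2\to0$ and $v$ is a unit vector depending only on the data, then $((|\hat{\mathcal S}^\pi|^2-k)/\sqrt k,\ v'\hat{\mathcal S}^\pi)$ has the limit law of $((|\mathcal Z|^2-k)/\sqrt k,\ \mathcal Z_1)$.*

*(iii) If $k\eta^2\to0$ and Assumption 1(a)–(g) holds, then PLM has the limit law $\chi_1^2$.*

*Proof.* Part (ii), and part (i) for $\mathrm{PAR}_2$, follow from Lemma C.1, (C.1), (A.1)–(A.2) and Lemma A.7(ii).

For $\mathrm{PAR}_1$, construct $z_i$ from $M_\iota W$ instead of $Z$. The statistic then has the form $s'A_\circ^{-1}s$ of Lemma A.5. The matrices $\mathbf G$ and $\mathbf Y$ have rows $e_iz_{\pi(i)}'$ and $e_iX_i'/\sqrt n$, and $\Lambda=\sqrt n\sum z_{\pi(i)}X_i'(X'X)^{-1}$. The unperturbed statistic is of $\mathrm{PAR}_2$ type with permutation $\pi^{-1}$.

Since $\sum z_i=0$, Lemma A.6 gives $\|\Lambda\|=O_p(\sqrt\rho)$ and
$$\|\mathbf G'\mathbf Y\|_F^2=O_p\Big(kn^{-2}\sum e_i^4|X_i|^2\Big)=O_p(kn^{3/q-2}).$$
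Thus $\nu_1^2+\rho\nu_2^2=O_p(k^2/n)$ and $\nu_1\nu_2=O_p(\sqrt k\,(kn^{1/q-1})^{3/2})$. Both are $o_p(\sqrt k)$.

For (iii), write $\hat V=ae+bf$, where $f$ is orthogonal to $e$ and $\iota$ and has unit mean square. We have $|P_ZV|^2=O_p(k)$, so part (g) gives $b\ge1/C$ w.p.a.1. Moreover $|(P_ZV)_i|\le|z_i||P_ZV|$ and $k^2/n\to0$, so $n^{-1}\sum|f_i|^{2q}=O_p(1)$. The component $ae$ cancels from $\hat J^\pi$, and
$$b^{-1}(Z'Z)^{-1/2}n\hat J^\pi=x+r-\Delta_fA^{-1}s,$$
where $x=b^{-1}(Z'Z)^{1/2}\hat\Gamma$, $r=\sum z_if_{\pi(i)}$ and $\Delta_f=\sum z_iz_i'(ef)_{\pi(i)}$.

The proof of (C.2) applies with $\varphi=ef$, once the sixth moment of $f$ is included in $h_3$. By (A.2), $\|\Delta\|$, $\|\Delta_f\|$, $|\Delta s|$ and $|\Delta_fs|$ are all $o_p(1)$. With $\mathcal L^2=|x|^2+k$,
$$\mathrm{PLM}=\frac{((x+r)'s/\mathcal L+o_p(1))^2}{|x+r|^2/\mathcal L^2+o_p(1)} .$$
By Lemma A.7(ii), we may replace $s$ and $r$ by independent standard Gaussian vectors. The denominator is then bounded away from zero in probability, and the ratio without remainders is exactly $\chi_1^2$. ∎

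## D Proofs of the main results

### Proof of Theorem 2.1(a)

It suffices to show that every sequence of models has a subsequence along which $\mathrm E\phi_n\to\alpha$. We pass to subsequences freely, assume that $k$ is constant or diverges, and verify the condition of Lemma A.8.

**The PAR tests.** By Lemmas A.4, B.1 and C.2(i), the standardized sample and permutation statistics converge jointly to independent copies of one continuous law.

**The PLM test.** The part of $\Sigma^{-1/2}Z_i^*Y_i^*-\mu$ that involves $\Gamma$ has $L^2$ norm at most $C\sqrt k|\Gamma|$. So part (h) gives $\bar\gamma^2\mathrm E|r|^2\ge k/C$ when $|\Gamma|$ is below a small constant. Otherwise $n|\mu|^2\ge k/C$. In both cases $\mathrm E|j_0|^2\ge\mathcal L^2/C$.

By Lemmas B.2 and A.7(i), we may compute the limit of LM from $(j_0's)^2/|j_0|^2$ with $s$ and $r$ independent Gaussian vectors, provided $|j_0|/\mathcal L$ is then bounded away from zero in probability. If $\mathcal L\to\infty$, this holds because $\operatorname{Var}|j_0|^2\le C\bar\gamma^2\mathcal L^2=o(\mathcal L^4)$. If $\mathcal L$ is bounded, then $k$ is constant and $j_0$ has a Gaussian limit that is almost surely nonzero. Hence $\mathrm{LM}\Rightarrow\chi_1^2$, and Lemma C.2(iii) finishes this case.

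**The PCLR test.** With $D=|\mathcal S|^2-|\mathcal T|^2$,
$$\mathrm{CLR}(\mathcal S,\mathcal T)=\tfrac12\Big(D+\sqrt{D^2+4(\mathcal S'\mathcal T)^2}\Big).\tag{D.1}$$
Put $\tau=\kappa\mathrm E|j_0|^2$, so that $(\mathcal L^2-k)/C\le\tau\le C\mathcal L^2$. Define
$$U_1=\frac{|\mathcal S|^2-k}{\sqrt k},\qquad U_2=\frac{\mathcal S'\mathcal T}{\mathcal L},\qquad U_3=\frac{\sqrt k\,(|\mathcal T|^2-\tau)}{\mathcal L^2}.$$

Consider the Gaussian model in which $\mathcal T=\kappa^{1/2}j_0$, $r$ is Gaussian, and the $m$ versions of $\mathcal S$ are standard Gaussian, independent of each other and of $\mathcal T$. By Lemmas B.2, B.3 and A.7(i), the sample triple $(U_1,U_2,U_3)$ is tight and has the same limit as in this model. Apply Lemma C.2(ii) with $v=\hat{\mathcal T}/|\hat{\mathcal T}|$, taking any unit vector if $\hat{\mathcal T}=0$. Since $|\mathcal T|^2/\mathcal L^2=\tau/\mathcal L^2+U_3/\sqrt k$, the agreement extends to the joint law of all $m$ triples. Their limit is therefore exchangeable.

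Let $d_n=(k-\tau)/\mathcal L$, so that $D/\mathcal L=d_n+\sqrt k\,U_1/\mathcal L-\mathcal LU_3/\sqrt k$. As in Andrews and Stock (2007), there are three regimes.

1. Suppose $d_n$ has a finite limit. Then $\mathcal L^2\asymp k$, and by (D.1), $\mathrm{CLR}/\mathcal L$ converges to a continuous function of the limiting triple. For constant $k$, this is a multiple of the Gaussian CLR statistic, which is atomless given $\mathcal T$. For $k\to\infty$, we have $\tau/k\to1$. The limits of $U_1$ and $U_2$ are then independent nondegenerate normals given $U_3$, and the limit is again atomless.
2. Suppose $d_n\to+\infty$. Then $\mathcal L^2\asymp k\to\infty$, and $(\mathrm{CLR}+|\mathcal T|^2-k)/\sqrt k=U_1+o_p(1)$.
3. Suppose $d_n\to-\infty$. Then $D=-(\tau-k)(1+o_p(1))$, as one checks separately for $\mathcal L^2/k$ bounded and $\mathcal L^2/k\to\infty$. Hence $(\tau-k)\mathrm{CLR}/\mathcal L^2=U_2^2+o_p(1)$. Also $|\mathcal T|^2/\mathcal L^2$ has a positive constant limit, so $U_2$ is asymptotically a nondegenerate normal.

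In each regime the transformation is strictly increasing and common to all $m$ statistics. The limits are conditionally independent and atomless, so they have no ties. ∎

### Proof of Theorem 2.1(b)

We construct models with $P(R^\pi\ge R)\to0$. Markov's inequality and $\lfloor N\alpha\rfloor\ge N\alpha/2$ then give $\mathrm E\phi_n\to1$.

**The design.** Take $k=\min(K_n,\lfloor n^\beta\log n\rfloor)$ and $X=\iota$. The two PAR tests then have the same rejection probability. Let the following be independent:

- $\varepsilon_i$, uniform on $\{\pm1\}^k$, and $V_i$, uniform on $\{\pm1\}$;
- $\upsilon_i$, equal to $2$ with probability $1/3$ and to $-1$ otherwise;
- $\sigma_i$, equal to $\ell$ with probability $\ell^{-q}$ and to $1$ otherwise.

With $\mathbf e$ the first coordinate vector, set
$$W_i=\sqrt{\sigma_i}\,\varepsilon_i,\qquad u_i=W_{i1}\upsilon_i,\qquad\Gamma=n^2\mathbf e .$$
If $\delta\ge2$, take $\ell=1$. If $\delta<2$, let $\ell\sqrt\rho\to0$ slowly, with $\ell\sqrt\rho\ge1/\log n$. Since $\mathrm E\sigma_i^q\le2$, Khintchine's inequality verifies the moment bounds. The rest of Assumption 1 holds with $\delta_1=1$.

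Here $g_i=\sigma_i\upsilon_i\varepsilon_{i1}\varepsilon_i/(2n\mathrm E\sigma_i^2)^{1/2}$. Thus $n\mathrm E[|g_i|^2g_i]=b\,\mathbf e$, with
$$b\asymp kn^{-1/2}\,\mathrm E\sigma_i^3\asymp(\ell\sqrt\rho)^{3-q}\sqrt k\,\eta .$$
If $\ell\sqrt\rho\to0$ slowly enough, then $b^2/\sqrt k\to\infty$ in the PAR case and $b\to\infty$ in the PLM and PCLR case.

**The shift.** Take $\xi_i=g_i$. Eventually $O$ is empty, so $A=I+\Delta$. The variance bounds (A.5), and the bound on $\mathrm E|\Delta v|^2$, hold with $\eta_*=\rho\mathrm E\sigma_i^4=o(1)$ in place of $\eta$. Since $\sqrt k\,\eta_*\le C\ell\sqrt\rho\,b=o(b)$,
$$\mathbf e'\lambda=\mathbf e's-\mathbf e'\Delta s+\mathbf e'\Delta A^{-1}\Delta s=-b+O_p\big(1+\sqrt{\eta_*}\,b+\sqrt k\,\eta_*\big)=-b(1+o_p(1)).$$

We also use the following fact. If $x_i$ is centered, $(g_i',x_i')'$ is regular and $\mathrm Ex_ig_i'=0$, then by (A.3)
$$\Big(\sum x_i\Big)'s=O_p(\sqrt k+kn^{2/q-1})=o_p(k).\tag{D.2}$$
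Take $x_i=\Sigma^{-1/2}W_i/\sqrt n$. Lemma A.2(iii) then shows that $\nu_1=o_p(k/\sqrt n)$ in (B.2). Recall that $\nu_2=O_p(1+\sqrt k\,\eta)$. So (B.2) gives $\mathrm{AR}=T+o_p(b^2)$ in the PAR case, and $|\tilde\lambda-\lambda|=o_p(b)$ in the other case.

**The PAR tests.** A subscript $(2)$ indicates that only the last $k-1$ instruments are used. The partitioned inverse formula gives
$$T=T_{(2)}+\frac{(\mathbf e'\lambda)^2}{\mathbf e'A^{-1}\mathbf e}.$$
The rows of $\mathbf G_{(2)}$ are independent and symmetric. Randomizing their signs shows that $T_{(2)}=k+O_p(\sqrt k)$. Hence $\mathrm{AR}\ge k+b^2/3$ w.p.a.1.

It remains to show $\mathrm{PAR}_2=k+o_p(b^2)$. If $\delta<2$, the conclusions of (A.1) survive the logarithmic factor in $k$, and Lemma C.2(i) applies.

If $\delta\ge2$, then $W$ is a matrix of independent signs, so $\|Z'Z/n\|=O_p(1)$. Moreover
$$h_1=O_p(\rho),\qquad h_3=O_p(k^3/n^2),\qquad m_3=O_p(n^{-1/2}).\tag{D.3}$$
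In the notation of Section C, $\mathrm{PAR}_2=\mathrm{PAR}_{2,(2)}+(v'A^{-1}s)^2/v'A^{-1}v$ for a unit vector $v$ depending on the data. By Lemma C.1 and $v'A^{-1}v\ge1/v'Av$, the second term is $O_p(1+k^3/n^2)=o_p(b^2)$.

The last $k-1$ instruments are independent of $u$, so $\mathrm{PAR}_{2,(2)}$ has the law of $\mathrm{AR}_{(2)}$. By the argument from (B.2), $\mathrm{AR}_{(2)}=T_{(2)}+o_p(b^2)=k+o_p(b^2)$.

**The PLM and PCLR tests.** Now $\vartheta=O(\log^2n)$, so $\vartheta\epsilon\to0$. Also $\mu=|\mu|\mathbf e$ with $|\mu|\asymp\bar\gamma\asymp n^2$. By (B.3), Lemma A.2(iii) and (D.2) with $x_i=r_i$,
$$j'\tilde A^{-1}\tilde s=\sqrt n\,|\mu|\big(\mathbf e'\tilde\lambda\,(1+o_p(1))+o_p(k/\sqrt n)\big),\qquad j'\tilde A^{-1}j=n|\mu|^2(1+o_p(1)).$$
Thus $\mathrm{LM}=b^2(1+o_p(1))\to\infty$. By (D.1), $\mathrm{CLR}\ge\mathrm{LM}$.

On the permutation side, the conclusions of (A.1) hold. Lemma C.1 shows that $v'A^{-1}s$ and $v'\hat{\mathcal S}^\pi$ are $O_p(1)$ for every unit vector $v$ depending on the data. This uses the conclusions of (A.2) if $\delta<2$, and (D.3) if $\delta\geq2$.

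The vector $(Z'Z)^{-1/2}n\hat J^\pi$ differs from $(Z'Z)^{1/2}\hat\Gamma$ by at most $\sqrt n\,|\hat V|=O_p(n)$, while the latter has length of order $n^{5/2}$. So its direction is within $O_p(n^{-3/2})$ of such a $v$, and $\mathrm{PLM}=O_p(1)$.

Finally, $\|\hat\Phi\|=O_p(n)$, so $1/\hat\kappa=O_p(n)$ and $|\hat{\mathcal T}|^2\ge n^3$ w.p.a.1. Since $|\hat{\mathcal S}^\pi|^2\le n$, (D.1) gives $\mathrm{PCLR}\le2(\hat{\mathcal S}^{\pi\prime}\hat{\mathcal T})^2/|\hat{\mathcal T}|^2=O_p(1)$. ∎

### Proof of Proposition 2.2

Take $X=\iota$ and $\Gamma=0$, and write $W_i=(W_i^{(1)\prime},W_{ik})'$. Let $\varepsilon$ be uniform on $\{\pm1\}^{k-1}$, and let $w,\tilde w$ be independent random signs. With probability $1/3$ each, let $(W_i^{(1)},W_{ik},u_i,V_i)$ equal
$$(\varepsilon,0,1,1),\qquad(0,0,-1,-1),\qquad(0,w,(2+w)\tilde w,0).$$
Parts (a)–(g) hold, with $\Sigma=\operatorname{diag}(I/3,\,5/3)$. Put $d_i=V_i-u_i$, and note that $W_i^{(1)}d_i=0$ and $W_{ik}V_i=0$.

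In this proof bars denote sample means. Let $\tilde c_i=\tilde u_iZ_i'\hat\Sigma^{-1}\hat m$. Since $\sum Z_i\tilde u_i(1-\tilde c_i)=0$, the two blocks of $\hat J$ are
$$\hat J^{(1)}=\frac1n\sum(W_i^{(1)}-\bar W^{(1)})(d_i-\bar d)(1-\tilde c_i),\qquad\hat J_k=\frac1n\sum(W_{ik}-\bar W_k)(V_i-\bar V)(1-\tilde c_i).$$
Up to $o_p(n^{-1/2})$, the sample means of $W_i^{(1)}\tilde c_i$, $d_i\tilde c_i$, $W_{ik}\tilde c_i$ and $V_i\tilde c_i$ are $\hat m^{(1)}$, $-\frac45\hat m_k$, $0$ and $0$. To the same order, $\bar W^{(1)}=\hat m^{(1)}$. Therefore
$$\hat J^{(1)}=-\tfrac45\hat m_k\hat m^{(1)}+o_p(1/n),\qquad\hat J_k=-\bar W_k\bar V+o_p(1/n).$$

Let $(S^{(1)},S_k)$ be the standard Gaussian limit of $\hat{\mathcal S}$, and put $a_0=\frac45\sqrt{5/3}$. Then
$$\mathrm{LM}\Rightarrow\frac{S_k^2\,(a_0|S^{(1)}|^2+\zeta)^2}{a_0^2S_k^2|S^{(1)}|^2+\zeta^2},$$
where $\zeta$ is the limit of $\sqrt{3/5}\,n\bar W_k\bar V$. The law of $(S_k,\zeta)$ does not depend on $k$, so this limit tends to infinity in probability as $k\to\infty$.

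For each fixed $k$, Lemma C.2(iii) shows that the permutation critical value converges to the $1-\alpha$ quantile of $\chi_1^2$. Taking $k$ large proves the claim. ∎
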